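# THE WORST-CASE RATE OF CUTTING-PLANE METHODS THAT DROP ALL INACTIVE CUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topkis showed that a cutting-plane method for a strongly concave program may drop inactive cuts and still reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations. For the method that drops all inactive cuts, the exact exponent is found in every fixed dimension $n\ge3$. Besides Topkis's hypotheses, the objective is assumed to have a Lipschitz gradient, and the solution to be interior to the set over which the subproblems are solved. The worst-case number of iterations is then $\varepsilon^{-(1-(2/3)^{n-2})}$, up to logarithmic factors. Kelley's cuts attain the lower bound in projecting a point onto a polyhedron that depends on $\varepsilon$. Other cuts allowed by Topkis's theorem attain it along a subsequence on a single problem. Without the interior condition, the order $1/\varepsilon$ can occur in dimension four.

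---

The problem studied here is to maximize a differentiable, strongly concave function $f$ over $S=\{x\in T:G(x)\ge0\}$. The set $T\subseteq E^n$ is compact and convex, $G$ is continuous and concave on $T$, and $G(t)>0$ for some $t\in T$. The algorithm begins with no cuts. At iteration $k$ it finds the maximizer $x_k$ of $f$ over $T$ and the current cuts, and stops if $x_k\in S$. Otherwise it drops every cut that is inactive at $x_k$ and adds a half-space

$$H_k=\{x:G(w_k)+\mu_k\cdot(x-w_k)\ge0\}\supseteq S. \tag{1}$$

Here $|\mu_k|\le K$, the point $w_k$ lies on the segment from $t$ to $x_k$, and $G(w_k)\le\sigma G(x_k)$ for a fixed $\sigma\in(0,1]$. When $G$ is a minimum of finitely many affine functions, *Kelley's rule* [4] adds a most violated one of them, which is a cut of this form with $w_k=x_k$.

Let $\bar x$ be the solution and $D_k=f(x_k)-f(\bar x)$. The sequence $D_k$ is nonincreasing. Topkis [8, Theorem 9] proved that $D_k=O(1/k)$ and $|x_k-\bar x|^2=O(D_k)$, with constants that do not involve $n$. He also proved [8, Lemma 12] that the cuts active at $x_k$ have linearly independent normals, and used this to bound the size of the subproblems. I show that the second fact improves the first, and determine by how much. Put

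$$\alpha_0=\alpha_1=1,\qquad \alpha_n=(2/3)^{n-2}\quad(n\ge2),\qquad \beta_n=1-\alpha_n .$$

**Theorem 1:**

(a) Suppose that $\nabla f$ is Lipschitz on $T$ and that $T$ contains a ball about $\bar x$. For $0<\varepsilon<1/2$, the number of indices $k$ with $D_k>\varepsilon$ is at most

$$C\varepsilon^{-\beta_n}\log^{3n+1}(1/\varepsilon).$$

The constant depends only on $n$ and on bounds for $\sigma$, $K$, $G(t)$, $\operatorname{diam}T$, $\max_T|\nabla f|$, the radius of the ball, and the Lipschitz and strong concavity constants.

(b) Let $n\ge3$, $f(x)=-\frac12|x+e_1|^2$, $T=[-2,2]^n$ and $t=(1,\dots,1)$. There are $c,K>0$, depending only on $n$, with the following property. For every sufficiently small $\varepsilon$ there is a function $G$ with $G(t)\ge c$, which is a minimum of finitely many affine functions with gradients of norm at most $K$, such that $|\bar x|\le1$ and Kelley's rule gives

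$$D_k>\varepsilon\quad\text{and}\quad|x_k-\bar x|>\sqrt\varepsilon\qquad\text{for some }k\ge c\,\varepsilon^{-\beta_n},$$

however ties are broken.

The problems in (b) satisfy the hypotheses of (a) uniformly. Under those hypotheses the worst-case order of $D_k$ is therefore $k^{-1/\beta_n}$, apart from logarithms. This is $k^{-3}$, $k^{-9/5}$ and $k^{-27/19}$ in dimensions three, four and five. The worst-case order of $|x_k-\bar x|$ is its square root.

Section 1 gives the estimates needed for (a), and Section 2 gives the construction needed for (b). Section 3 completes the proof, treats a single problem, and shows that the interior condition cannot be omitted.

## 1. GENERAL BOUNDS ON THE ACTIVE CUTS

Assume the hypotheses of Theorem 1(a) and put $F=-f$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Write $H_k=\{h_k\le0\}$, where $h_k$ is affine with gradient $-a_k$ and $|a_k|=1$. Call $v_k=h_k(x_k)$ the *depth* of cut $k$. The affine function in (1) is nonnegative at $t$ and at most $\sigma G(x_k)$ at $w_k$, so $v_k\ge\sigma|G(x_k)|/K$. Concavity of $G$ gives $\operatorname{dist}(x_k,S)\le|G(x_k)|\operatorname{diam}T/G(t)$. Hence there is a constant $\theta>0$ such that

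$$h_l(x_k)\le\operatorname{dist}(x_k,S)\le v_k/\theta\qquad\text{for all }l,k. \tag{2}$$

Let $A_k$ be the set of indices of the current cuts that are active at $x_k$. Smaller indices are called *older*. If $l\in A_k$, then $h_l(x_j)=0$ for $l<j\le k$. Also $k\in A_{k+1}$, since otherwise $x_{k+1}=x_k$.

Put $s_k=x_{k+1}-x_k$ and $P_k=F(x_{k+1})-F(x_k)$. The point $x_k$ minimizes $F$ over a convex set containing $x_{k+1}$, so

$$0\le\nabla F(x_k)\cdot s_k\le P_k,\qquad v_k=a_k\cdot s_k\le|s_k|\le C\sqrt{P_k}. \tag{3}$$

By Topkis's rate, $x_k$ is interior to $T$ for all $k$ beyond a constant $k_0$. For such $k$ there are multipliers $\lambda_{lk}\ge0$ with $\nabla F(x_k)=\sum_{l\in A_k}\lambda_{lk}a_l$. For $x\in T$ it follows that

$$\sum_{l\in A_k}\lambda_{lk}h_l(x)=\nabla F(x_k)\cdot(x_k-x)\ge F(x_k)-F(x)+c|x_k-x|^2. \tag{4}$$

To *rescale by* $\kappa$ is to divide all lengths by $\kappa$ and $F$ by $\kappa^2$. This preserves $\theta$ and the Lipschitz and strong convexity constants. Together with $n$, these are the only data on which the constants in Lemmas 2–4 depend.

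The first lemma bounds the multiplier of a cut by those of the younger cuts.

**Lemma 2:**

Let $k\ge k_0$, $i\in A_k$ and $Y=\sum_{l\in A_k,\,l>i}\lambda_{lk}$. Then

$$|x_k-x_{i+1}|^2\le CYv_{i+1}\qquad\text{if }k>i+1, \tag{5}$$

$$\lambda_{ik}+Y\le C\big(P_i+\sqrt{P_i}\,Y\big)\qquad\text{if }v_i\ge1. \tag{6}$$

**Proof:**

Take $x=x_{i+1}$ in (4). The terms with $l\le i$ vanish. Bounding the others by (2) gives (5). Using $h_l(x_{i+1})\le|x_k-x_{i+1}|$ instead gives $|x_k-x_{i+1}|\le CY$.

Since $a_l\cdot s_i=0$ for $l\in A_k$ with $l<i$, (3) and the Lipschitz condition yield

$$\lambda_{ik}v_i\le\nabla F(x_k)\cdot s_i+Y|s_i|\le P_i+C(|s_i|+Y)|s_i|.$$

Now (6) follows from (3), which also shows that $P_i\ge c$ when $v_i\ge1$. ∎

A *$d$-run* is an interval $I$ of indices beyond $k_0$, together with a set $B$ of $n-d$ cuts that belong to $A_k$ for every $k\in I$. The following terms refer to a given run.

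- The *gain* is the increase of $F(x_k)$ from the first index of $I$ to the last.
- The *free cuts* are the members of $\bigcup_{k\in I}A_k\setminus B$. At most $d$ of them are active at once.
- The *cost* is the sum of $P_j$ over all free cuts $j$. It is at least the gain.
- The *weight* at $k$ is $W_k=\sum_{l\in A_k\setminus B}\lambda_{lk}$.
- The run is *regular* if every free cut has depth at least 1 and is younger than every cut in $B$.

If $W_k>0$, call the oldest member of $A_k\setminus B$ the *leader* at $k$. A maximal subinterval with a constant leader is a *phase*. Adding the leader to $B$ turns a phase of a regular $d$-run into a regular $(d-1)$-run.

Fix $M\ge3$ and put $\ell=\log M$.

**Lemma 3:**

Let $d\ge2$. A regular $d$-run of cost $Q\le M$, with $W_k\ge W\ge1$ throughout, has at most $C\ell(1+QW^{-2/d})$ phases.

**Proof:**

Put $R=\kappa W^{1/d}$, where $\kappa$ is a small constant to be chosen. If $R<1$, then $W$ is bounded, and the result follows from $|I|\le1+CQ$. Suppose $R\ge1$. Divide $I$, from left to right, into maximal intervals of gain at most $R^2$. There are at most $1+Q/R^2$ of them, so it suffices to show that each has at most $C\ell$ leaders.

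Fix one interval. At most $d$ of its leaders were generated before its first index. Let $i_0<\dots<i_m$ be the others, and let $k_q$ be the last index of the interval at which $i_q$ is the leader.

Consider an index $k$ of the interval whose leader $i$ is one of the $i_q$. Every $j\in A_k\setminus B$ has $P_j\le R^2$. By (6) and induction on $p$, the $p$ youngest of these cuts have total multiplier at most $CR^{p+1}$. For small $\kappa$ there are consequently exactly $d$ of them. The leader has multiplier at least $W/2$, the second oldest has at most $CR^d$, and the rest together have at most $CR^{d-1}$. Since the number of free active cuts stays equal to $d$, the cut $i_{q+1}$ is the second oldest at $k_q$.

At the same indices,

$$|x_k-x_{i+1}|\le CR^{d-1}. \tag{7}$$

For $d\ge3$, (5) and (3) give the bound $CR^{(d+1)/2}$, which suffices. For $d=2$, the points $x_{i+1},\dots,x_k$ lie on a line. Successive steps on this line have the same direction, because $\nabla F(x_{j+1})\cdot s_j>0$ and $\nabla F(x_{j+1})\cdot s_{j+1}\ge0$. Thus $\nabla F(x_{i+1})\cdot(x_k-x_{i+1})\ge0$, and strong convexity gives (7).

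Apply (7) at the indices $k_q$ and $k_q+1$, and use $|s_{k_q}|\le CR$ for $q<m$. This gives $|x_{k_q}-x_{i_0}|\le C(q+1)R^{d-1}$. With $s=s_{i_0}$, it follows from (3) that

$$|\nabla F(x_{k_q})\cdot s|\le C(q+1)R^d.$$

Put $b_q=|a_{i_q}\cdot s|$. Expanding $\nabla F(x_{k_q})$ in the active normals gives

$$\tfrac12Wb_q\le CR^d(b_{q+1}+q+1)\qquad(q<m),$$

with $C$ independent of $\kappa$. For small $\kappa$ this implies $b_{q+1}\ge3b_q-(q+1)$. Since $b_0=v_{i_0}\ge1$, induction gives $b_q\ge2^q$. But $b_m\le|s|\le C\sqrt M$, so $m\le C\ell$. ∎

**Lemma 4:**

(i) Let $d\ge1$. A regular $d$-run of cost $Q\le M$, with $W_k\ge W\ge1$ throughout, satisfies

$$|I|\le C\ell^{3d-2}(1+QW^{-\alpha_d}).$$

(ii) Let $d\ge0$. A $d$-run of gain $Q\le M$, with $v_k\ge1$ at every index of $I$ except possibly the last, satisfies

$$|I|\le C\ell^{3d}(1+Q^{1-\alpha_d}).$$

**Proof:**

A 0-run has one index, so (ii) holds for $d=0$. Assume both statements for all values below $d$.

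*Proof of (i).* If $d=1$, the only free active cut at an index $k$ other than the first is $k-1$. Then $W\le CP_{k-1}$ by (6), and summation gives (i). If $d=2$, each phase has at most $C\ell^3$ indices by (ii), and Lemma 3 gives (i).

Let $d\ge3$. Consider a phase whose cost, as a $d$-run, is $Q'$. I claim that its length is at most

$$C\ell^{3d-3}(1+Q'W^{-\alpha_d}). \tag{8}$$

If $Q'\ge cW^{2/3}$, this follows from (ii) for $d-1$, since $\alpha_d=\frac23\alpha_{d-1}$. Otherwise let $W'_k$ be the weight of the phase as a $(d-1)$-run. Applying (6) to the leader gives $W\le C(Q'+\sqrt{Q'}\,W'_k)$. If $c$ is small enough, then $W'_k\ge W^{2/3}$, and (8) follows from (i) for $d-1$.

A free cut is active in at most $d$ phases, because the number of older free active cuts falls at each change of leader. The costs $Q'$ therefore sum to at most $dQ$. Summing (8), and using Lemma 3 with $2/d\ge\alpha_d$, proves (i).

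*Proof of (ii).* Omit the last index. The remaining depths lie in $[1,C\sqrt M]$. Divide the indices into parts, starting a new part whenever the depth falls below half the first depth of the current part. There are at most $C\ell$ parts.

Consider a part with first index $j$, and rescale by $\max(1,v_j/2)$. The gain does not increase, all depths in the part are at least 1, and $v_j\le2$. The cuts in $B$ vanish at $x_j$. For $k>j$ in the part, (2)–(4) therefore give

$$c\le F(x_k)-F(x_j)\le2W_k/\theta.$$

Divide these indices into at most $C\ell$ intervals, on each of which $F(x_k)-F(x_j)\in[\omega,2\omega)$ for a power of two $\omega\le Q$. Such an interval has gain at most $\omega$ and weights at least $\theta\omega/2$. If $\theta\omega/2<1$, its length is bounded.

Otherwise, consider its initial segment during which some free cut generated before the interval remains active. This is a $(d-1)$-run, to which (ii) applies. The remainder is a regular $d$-run of cost at most $\omega$, to which (i) applies. Together they have at most $C\ell^{3d-2}(1+\omega^{1-\alpha_d})$ indices. Summing over the intervals and parts proves (ii). ∎

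## 2. A RECURSIVE FAMILY OF EXAMPLES

The proof of (8) suggests what a slow example should look like. One cut has a multiplier of order $R^3$. Inside its hyperplane, a slow example of one lower dimension runs with weight of order $R^2$. The outer cut is then replaced by a slightly tighter one, and this is repeated on the order of $R$ times.

Call $F(\xi)=\varphi(\xi_1)+\frac12\sum_{i\ge2}\xi_i^2$ *$\Lambda$-admissible* on $E^d$ if $\varphi$ is differentiable and strictly convex, and $|\varphi'-\Lambda|\le125$ on $[-120,0]$.

Let $\mathcal H$ be a finite family of affine functions. A *greedy sequence* for minimizing $F$ starts at $-120e_1$ with the single cut $\xi_1\ge-120$. At each iterate it drops the inactive cuts, adds $h\le0$ for some $h\in\mathcal H$ of largest value, and minimizes $F$ again. It stops when no member of $\mathcal H$ is positive.

**Lemma 5:**

Let $d\ge3$ and $R=(\Lambda/12)^{1/3}$. Put $r=R$ if $d=3$, and $r=R^{2/3}$ otherwise. There is a constant $C=C(d)$ such that, for all large $\Lambda$, some family $\mathcal H$ on $E^d$ has the following properties.

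(a) For every $\Lambda$-admissible $F$, every greedy sequence stops at $0$ after at least $\Lambda^{\beta_d}/C$ steps, with $\xi_1\ge0$ as its only active cut. At every earlier iterate, $\max_{\mathcal H}h\ge1$.

(b) The iterates satisfy $-120\le\xi_1\le0$, $\xi_3\le Cr$, and $-C\le\xi_i\le CR$ for all $i$.

(c) Each $h\in\mathcal H$ is negative at $se_1$ for $s>0$, and is nonpositive on

$$\{\xi:\ \xi_1\ge0,\ \ -6\le\xi_2\le24R,\ \ -6\le\xi_3\le24r,\ \ \xi_i=0\text{ for }i>3\}.$$

(d) Each $\nabla h$ is within $o(1)$ of a vector $-\gamma e_i$ with $1/C\le\gamma\le C$, uniformly as $\Lambda\to\infty$.

**Proof:**

The proof is by induction on $d$. Write $\xi=12(z-9,y,q,p,\dots)$, and divide $F$ by 144 and the affine functions by 12. The objective becomes

$$\psi(z)+\tfrac12(y^2+q^2+p^2+\cdots),\qquad\psi'=R^3+O(1)\ \text{ on }[-1,9].$$

The sequence starts at $z=-1$ and is to end at $z=9$. All points found below have $z\in[-1,9]$, and their optimality conditions involve $\psi$ only there. Thus $\psi$ may be altered elsewhere so that $\psi'=R^3+O(1)$ everywhere. Put $\zeta=Rz$.

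*The family.* If $d\ge4$, let $\mathcal H'$ be the family for dimension $d-1$ and parameter $\Lambda'=R^2$. Let $R',r'$ be its two scales, and put

$$w=\begin{cases}R^{2/3},&d=4,\\ R^{4/9},&d\ge5,\end{cases}\qquad\rho=R/w,\qquad u=(u_1,u_2)=(2\rho,w),\qquad\chi=R/\rho^3.$$

Then $R'\le R^{2/3}\le3R'$, $r'\le w\le3r'$, $\rho\le R^{5/9}$ and $\chi\le1$.

If $d=3$, let $\mathcal H'=\{-\xi_1\}$, whose greedy sequence has one step, and put $u=u_1=R$. In this case delete from what follows the coordinate $p$, the terms in square brackets, the function $g_2$ and state 4.

In both cases put $\nu=|u|^2/R^2\le1$, $\eta=129/R$ and $J=\lfloor1/(4\eta)\rfloor$. Also put

$$v=1+\frac{127}R,\qquad\tilde v=\frac{5+\nu+u_1+[R+1]}R,\qquad\omega=\frac{2v-\eta}{2v+\eta},\qquad\tilde\omega=\frac{2\tilde v-\eta}{2\tilde v+\eta}.$$

Both $v$ and $\tilde v$ tend to 1. Let $\Gamma$ be a large constant. The family consists of the *inner functions* $\Gamma h(y+3,q,p,\dots)$ for $h\in\mathcal H'$, together with the following functions, where $1\le j\le J$:

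$$\begin{aligned}
U_j&=\omega^j(129j+y-\zeta)/R, & V_j&=\tilde\omega^j(129j+4+q+[\rho p+1]-\zeta)/R,\\
g_0&=2(3-\zeta-y/R)/R, & g_1&=-1-y-u\cdot(q,p)/R^2,\\
g_2&=-2(p+1/\rho), & g_3&=-3(q+3),\\
g_4&=-1-q-y/R, & g_5&=-\Gamma^2(y+123),\\
g_6&=(9-z)/10.
\end{aligned}$$

Property (d) follows by inspection and induction.

The set in (c) is now given by $z\ge9$, $-\frac12\le y\le2R$ and $-\frac12\le q\le2r$, with the other coordinates zero. The displayed functions are negative there, except that $g_6$ vanishes at $z=9$. The inner functions are nonpositive there, and negative when $y=q=0$. This is immediate for $d=3$, and otherwise follows by induction since $2r\le24R'$. This proves (c).

*The cycle.* I claim that the sequence passes repeatedly through the states below, with $j$ increasing by one from state 8 to state 1. Coordinates not shown are zero. Rows 1, 2 and 6 are exact, as are the entries $-1/\rho$. The other entries have error $o(1)$, except that $q$ in row 4 has error $o(\rho)$. All errors are uniform in $j$ and $\psi$.

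| State | Active cuts | $\zeta-129j$ | $y$ | $q$ | $p$ | Added next |
|---|---|---|---|---|---|---|
| 1 | $U_j,g_5$ | $-123$ | $-123$ | $0$ | $0$ | inner functions |
| 2 | $U_j,\ y\ge-3$ | $-3$ | $-3$ | $0$ | $0$ | $g_1$ |
| 3 | $U_j,g_1$ | $-1-\nu$ | $-1-\nu$ | $u_1$ | $w$ | $V_j$ |
| 4 | $U_j,g_1,V_j$ | $-1$ | $-1$ | $(2-\chi)\rho$ | $\chi-2$ | $g_2$ |
| 5 | $U_j,g_1,V_j,g_2$ | $-1$ | $-1$ | $-5$ | $-1/\rho$ | $g_3$ |
| 6 | $V_j,g_2,g_3$ | $1$ | $0$ | $-3$ | $-1/\rho$ | $g_4$ |
| 7 | $V_j,g_2,g_4$ | $2$ | $R$ | $-2$ | $-1/\rho$ | $U_{j+1}$ |
| 8 | $V_j,g_2,g_4,U_{j+1}$ | $3$ | $-126$ | $-1$ | $-1/\rho$ | $g_5$ |

*From state 1 to state 2.* On $U_j=0$ the objective is

$$\psi\big((129j+y)/R\big)+\tfrac12y^2+\tfrac12(q^2+p^2+\cdots).$$

Its derivative in $y$ is $R^2+y+O(1/R)$, so it is $R^2$-admissible in the coordinates $(y+3,q,p,\dots)$. Neither $g_5$ nor the inner functions involve $z$, and $\psi'>0$. Hence $U_j$ stays active as long as only inner functions are added.

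Along an inner greedy sequence, (b) gives $-123\le y\le-3$, $-C\le q\le CR^{2/3}$ and $-C\le p\le Cw$. Thus $g_5\le0$, and the other displayed functions are bounded above independently of $\Gamma$. Some inner function is at least $\Gamma$ until the inner sequence stops. For large $\Gamma$, the whole inner sequence is therefore carried out, and it ends in state 2.

*The other subproblems.* Write the cuts $U$, $V$, $g_1,\dots,g_5$, respectively, as lower bounds on

$$\zeta-y,\quad\zeta-q-[\rho p],\quad y+u\cdot(q,p)/R^2,\quad\rho p,\quad q,\quad q+y/R,\quad y.$$

Let their multipliers be $\pi_U,\pi_V,\pi_1,\dots,\pi_5$, with zero for cuts not listed as active. The stationarity equations are

$$\begin{aligned}
\pi_U+\pi_V&=\psi'(z)/R=R^2+O(1/R),\\
y&=-\pi_U+\pi_1+\pi_4/R+\pi_5,\\
q&=-\pi_V+\pi_1u_1/R^2+\pi_3+\pi_4,\\
p&=-\rho\pi_V+\pi_1w/R^2+\rho\pi_2 .
\end{aligned}\tag{9}$$

Solving (9) with the listed cuts as equations gives the table and the following multipliers.

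- In state 1, $\pi_U\sim\pi_5\sim R^2$.
- In state 3, $\pi_U$ and $\pi_1$ equal $R^2+O(1)$, and $(q,p)=(1+O(R^{-2}))u$.
- In state 4, put $\kappa=\pi_1/R^2$. Then $(q,p)=\kappa u-\pi_V(1,\rho)$ and $y=5+q+\rho p=-1-u\cdot(q,p)/R^2$. Hence
$$\pi_V\big(1+\rho^2+(R+2\rho)/R^2\big)=6+\kappa(R+2\rho+\nu).$$
The first two equations of (9) now give $\kappa\sim1$. Thus $\pi_U\sim\pi_1\sim R^2$ and $\pi_V\sim R/\rho^2=\chi\rho$.
- In state 5, $\pi_U\sim\pi_1\sim R^2$, $\pi_V\sim u_1$ and $\pi_2\sim(2-\chi)\rho$.
- In states 6 and 7, the multipliers of the listed cuts equal $R^2+O(1)$. In state 7, $y=R+O(1/R)$.
- In state 8, $\pi_V\sim\pi_2\sim\pi_4\sim R^2$ and $\pi_U\sim R$.

All these multipliers are positive. The cuts that disappear hold strictly: $y\ge-3$ in state 3, $U_j$ and $g_1$ in state 6, $g_3$ in state 7, and $V_j,g_2,g_4$ in the next state 1, where $\zeta=129j+6$. Each listed point is therefore the unique solution of its subproblem, with exactly the stated active cuts.

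*The choice of cuts.* In states 2–7 the inner functions are nonpositive, by (c) for $\mathcal H'$ (or directly if $d=3$), and $g_5<0$. The function $g_0$ is negative for $j\ge1$, and $0.87\le g_6\le0.9$. All the $U_i$ are at most $\frac14+o(1)$ in every state but 7, and the same holds for the $V_i$ in every state but 3.

Among $g_1,\dots,g_4$, the only positive values in states 2–7 are as follows, up to $o(1)$:

- $g_1=2$ in state 2;
- $g_2=4-2\chi\ge2$ in state 4;
- $g_3=6$ and $g_4=4$ in state 5;
- $g_4=2$ in state 6.

State 8 is a bounded distance from state 2 in the coordinates $(y,q,p)$. There $g_5\sim3\Gamma^2$, while every other function is at most $C\Gamma$, with $C$ independent of $\Gamma$. This verifies the last column except in states 3 and 7.

In state 7,

$$U_i=\omega^i\big(v+(i-j-1)\eta+e\big),$$

where $e=o(\eta)$ does not depend on $i$. By the choice of $\omega$, the difference $U_{i+1}-U_i$ has the sign of $(j+\frac12-i)\eta-e$. Hence $U_{j+1}$ is the largest of the $U_i$ if $j<J$. In state 3, similarly, $V_i=\tilde\omega^i(\tilde v+(i-j)\eta+o(\eta))$, and $V_j$ is the largest of the $V_i$.

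In both cases the largest value is $\exp(-j\eta)+o(1)$, and its only competitor is $g_6$. Since $\exp(-1/10)>0.9$, the function $g_6$ is not chosen while $j\eta\le1/10$. Since $\exp(-1/4)<0.87$, it is chosen no later than state 3 with $j=J$. Once it is chosen, the next iterate is $(9,0,\dots,0)$. All other functions are negative there, so the sequence stops as required.

*The start.* At $(-1,0,\dots,0)$ we have $g_0>2$, and all other functions are at most $\frac54+o(1)$. Adding $g_0$ gives $y=R+O(1/R)$ and $\zeta=2+o(1)$, and the initial cut is dropped. This is state 7 for $j=0$, except that $q=p=0$ and $g_0$ replaces the three listed cuts.

The comparisons above show that $U_1$ is added next. This gives $y=-126+o(1)$ and $\zeta=3+o(1)$, where the bounds on $\zeta+y/R$ and $\zeta-y$ have multipliers asymptotic to $R^2$ and $R$. Then $g_5$ is added, and state 1 with $j=1$ follows, with $g_0$ inactive.

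*The count.* At least $cR$ inner sequences are completed, so the number of steps is at least

$$cR\,(R^2)^{\beta_{d-1}}=cR^{3\beta_d}\ge\Lambda^{\beta_d}/C.$$

Before the last iterate $12g_6>1$, which completes (a). Property (b) follows from the table and the bounds on the inner iterates. ∎

## 3. CONVERGENCE RATES

**Proof of Theorem 1(a):**

Since $f$ is Lipschitz on $T$, (2) gives $D_k\le C\operatorname{dist}(x_k,S)\le Cv_k$. The indices $k\ge k_0$ with $\tau<D_k\le2\tau$ thus form an $n$-run with depths at least $c\tau$ and gain at most $\tau$. After rescaling by $c\tau$, the depths are at least 1 and the gain is at most $C/\tau$.

Apply Lemma 4(ii), with $M=C/\varepsilon$, for $\tau=\varepsilon,2\varepsilon,4\varepsilon,\dots$. At most $C\log(1/\varepsilon)$ of these runs are nonempty, and summation gives the result. ∎

**Proof of Theorem 1(b):**

Put $\delta=4\varepsilon$, $\Lambda=1/\delta$ and $x=\delta\xi$. Then $-f/\delta^2=\frac12|\xi+\Lambda e_1|^2$ is $\Lambda$-admissible. To the family of Lemma 5 adjoin

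$$h'=-\Gamma'(\xi_1+120),\qquad h''=\frac{2-\xi_1-\xi_2/\sqrt\Lambda}{250},\qquad h'''=\frac{3-\xi_1}{500},$$

where $\Gamma'$ is a large constant. Let $G(x)=-\delta\max h(x/\delta)$, the maximum being over the enlarged family. By (c) and (d), the gradients are bounded and $G(t)\ge c$. The solution is $\xi=3e_1$, since this point is feasible and is optimal subject to $h'''\le0$ alone.

At $x_0=-e_1$ the largest function is $h'$, and the next iterate is $\xi=-120e_1$. Along a greedy sequence from there, $h'\le0$ and $h'',h'''<1$ by (b). The iterates are also interior to $T$. Kelley's rule therefore follows a greedy sequence to $\xi=0$, which takes at least $c\varepsilon^{-\beta_n}$ steps.

It then adds $h''$. The resulting iterate $x_k$ has $\xi_1=\Lambda/(\Lambda+1)$ and $\xi_2=(\Lambda+\xi_1)/\sqrt\Lambda$. Thus $|x_k-\bar x|\ge\sqrt\delta$, and $D_k\ge\frac12|x_k-\bar x|^2\ge2\varepsilon$. ∎

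The next result shows that the exponent cannot be improved even if the constant may depend arbitrarily on the problem. Its cuts have the form (1), but $\mu_k$ need not be a supergradient of $G$.

The cuts are obtained as follows. Suppose that $h$ is affine, $h\le0$ on $S$, $|\nabla h|\le C$, and $0<-G(x_k)\le Ch(x_k)$. Then $\{h\le0\}$ is a cut of the form (1), with

$$w_k=x_k,\qquad\mu_k=\frac{G(x_k)}{h(x_k)}\nabla h,\qquad K=C^2. \tag{10}$$

**Theorem 6:**

Let $n\ge3$, and let $f$, $T$ and $t$ be as in Theorem 1(b). There are a concave Lipschitz function $G$ with $G(t)>0$ and $\bar x=0$, and a sequence of cuts satisfying (1), such that

$$\limsup_{k\to\infty}k^{1/\beta_n}D_k>0.$$

**Proof:**

Take small numbers $\delta_j>0$ with $\delta_{j+1}\le\delta_j/242$. Let $\mathcal H_j$ be the family of Lemma 5 for $\Lambda=1/\delta_j$. The functions of *stage* $j$ are

$$b_j(x)=-e_1\cdot x-121\delta_j\qquad\text{and}\qquad\delta_jh(x/\delta_j+e_1),\quad h\in\mathcal H_j.$$

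Let $-G$ be the supremum of the functions of all stages. Each is negative at $0$. By (d), $G$ is Lipschitz and $G(t)>0$. The $b_j$ force $e_1\cdot x\ge0$ on $S$, so $\bar x=0$.

In stage $j$, add $b_j$ and then follow a greedy sequence for $\mathcal H_j$. The objective is admissible in the coordinates $x/\delta_j+e_1$. The iterates go from $-121\delta_je_1$ to $-\delta_je_1$, and adding $b_{j+1}$ makes the last cut inactive. All of them have norm at most $C\delta_j^{2/3}$ and coordinates at least $-C\delta_j$. At each of them, the function selected has value at least $\delta_j/2$, and no function of stage $j$ has a larger value.

Choose each $\delta_j$, $j\ge2$, so small that two further conditions hold. First, the finitely many functions of earlier stages are negative at the iterates of stage $j$. Second, the error in (d) for $\mathcal H_j$ is at most $\delta_{j-1}$.

A function $h$ of a later stage then satisfies $h(x)\le\nabla h\cdot x\le C\delta_j$ at each iterate of stage $j$. Hence (10) applies at all these iterates with one constant. It also applies at $x_0$, where $b_1\ge\frac12$.

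At the end of stage $j$ we have $k\ge c\delta_j^{-\beta_n}$ and $D_k=\delta_j-\delta_j^2/2$. ∎

A constraint of $T$ can become active without ever having been violated, so the argument of Lemma 2 does not apply to it. The following example shows that the interior condition is needed, and that the order $1/k$ cannot be improved under Topkis's hypotheses alone.

**Example 7:**

Write $x=(x^1,\dots,x^4)$, and let

$$T=[0,1]^4,\qquad f(x)=-\tfrac12|x-(1,1,1,-1)|^2,\qquad G(x)=\tfrac14x^4-x^1-x^2-x^3.$$

Then $G(e_4)>0$, $\bar x=0$ and $x_0=(1,1,1,0)$. Let $x[k]$ denote the one of the first three coordinates whose index is congruent to $k$ modulo 3. Put $\tau_1=1/8$ and $\tau_{k+1}=\tau_k-2\tau_k^2$, and use the cuts

$$h_{k-1}(x)=x[k]+\frac{x[k+1]}{1-\tau_k}+2x[k+2]-\frac{x^4}2-\tau_k\le0\qquad(k\ge1).$$

They hold on $S$. The point $x_k$ with $x_k[k]=\tau_k$ and all other coordinates zero maximizes $f$ over $T\cap\{h_{k-1}\le0\}$, with multiplier $1-\tau_k$ for the cut. It satisfies the preceding cut strictly, because $\tau_k<\tau_{k-1}(1-\tau_{k-1})$. These points are therefore the iterates.

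Since $h_k(x_k)\ge-G(x_k)>0$, the cuts have the form (1) by (10). Finally, $1/\tau_{k+1}-1/\tau_k\to2$, so $D_k=\tau_k-\tau_k^2/2\sim1/(2k)$.

## 4. RELATED WORK

The arithmetic rate goes back to Levitin and Polyak [6]. Topkis [8] extended it to the cuts (1) with inactive constraints dropped, and estimates (2) and (3) are essentially steps in his proof. Eaves and Zangwill [2] gave a general convergence theory that permits cuts to be dropped. Topkis [9] later obtained linear and geometric rates, under further conditions, for a different algorithm that adds a cut for every constraint at each iteration.

The closest lower bounds known to me are those of Pang [7]. He showed that the order $1/k$ is best possible for a class of projection methods when the dimension and the number of constraints are large. He also showed that it occurs in a simple example for Haugazeau's method, which aggregates the old cuts into one half-space. Neither result covers a fixed dimension with every active cut retained. Theorem 1(a) shows that, under its hypotheses, the order $1/k$ cannot occur in that case.

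Zhou, Gupta and Udell [10] proved linear convergence of a version of Kelley's method that keeps only active cuts, for composite objectives with a polyhedral term. Their ratio depends on the pyramidal width of the underlying polytope. The constants in Theorem 1 involve no such quantity.

Building a slow example around one of lower dimension is familiar from Klee and Minty [5], and from the work of De Loera, Haddock and Rademacher [1] on Wolfe's minimum-norm-point method. Their bounds concern growth with the dimension. The idea of a nearly periodic sequence of exchanges in Lemma 5 was suggested by Hoffman's cycling example [3].

I have not determined what power of the logarithm, if any, is needed in Theorem 1(a), or whether Theorem 6 holds with supergradient cuts.

## REFERENCES

[1] De Loera, J. A., J. Haddock and L. Rademacher, "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential," *SIAM Journal on Computing*, Vol. 49, pp. 138–169, (2020).

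[2] Eaves, B. C. and W. I. Zangwill, "Generalized Cutting Plane Algorithms," *SIAM Journal on Control*, Vol. 9, pp. 529–542, (1971).

[3] Hoffman, A. J., "Cycling in the Simplex Algorithm," National Bureau of Standards Report 2974, (1953).

[4] Kelley, J. E., Jr., "The Cutting-Plane Method for Solving Convex Programs," *Journal of the Society for Industrial and Applied Mathematics*, Vol. 8, pp. 703–712, (1960).

[5] Klee, V. and G. J. Minty, "How Good is the Simplex Algorithm?" in INEQUALITIES III (O. Shisha, ed.), Academic Press, pp. 159–175, (1972).

[6] Levitin, E. S. and B. T. Polyak, "Constrained Minimization Methods," *Zh. Vychisl. Mat. Mat. Fiz.*, Vol. 6, pp. 787–823, (1966).

[7] Pang, C. H. J., "First Order Constrained Optimization Algorithms with Feasibility Updates," arXiv:1506.08247, (2015).

[8] Topkis, D. M., "Cutting-Plane Methods without Nested Constraint Sets," Report ORC 69-14, University of California, Berkeley, (1969); also *Operations Research*, Vol. 18, pp. 404–413, (1970). Statement numbers refer to the report.

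[9] Topkis, D. M., "A Cutting-Plane Algorithm with Linear and Geometric Rates of Convergence," *Journal of Optimization Theory and Applications*, Vol. 36, pp. 1–22, (1982).

[10] Zhou, S., S. Gupta and M. Udell, "Limited Memory Kelley's Method Converges for Composite Convex and Submodular Objectives," arXiv:1807.07531, (2018).
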